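\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal G}
\newcommand{\Ind}{\mathrm I}

\begin{document}
\title{Time management in a renewal fishing model\\ with many catches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An angler with a ticket of limited duration visits two places in turn and decides when to move and when to go home. Catches follow renewal--reward processes, and the payoff is the utility of the catch minus the cost of time. Karpowicz and Szajowski described the value and the optimal times as limits of a recursion on functions of three variables. We evaluate the solution when the number of catches is of order $n\to\infty$. We assume continuous inter-arrival laws, finite variances, smooth utilities and costs, and a unique nondegenerate deterministic optimum which uses both places. The value is found up to a vanishing fraction of the worth of one fish, together with a strategy of the same accuracy. Only equations in one variable have to be solved. The value differs from the deterministic one by $o(n^{1/3})$. A power tail of index $\alpha>2$ for the waiting times at the first place contributes a gain of exact order $n^{1/(2\alpha-1)}$. In that case every optimal strategy leaves this place with the same number of fish as ours, with probability tending to one.
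\end{abstract}

\section{Introduction}
This paper evaluates the solution of the double stopping problem of \citet{KS08}. Fishing problems go back to \citet{St74}, and \citet{Fe97} surveys them. The main result of \citet[Theorem~4]{KS08} obtains the optimal time of leaving as a limit of rules with a bounded number of catches. The value comes from the fixed point of an operator on functions of mass, elapsed time and remaining time. This method, related to that of \citet{BG93}, was developed by \citet{Ka09} and extended to several rods by \citet{KS11}. Iterative and numerical schemes for related processes are given by \citet{SDG10} and \citet{CGL21}. These results do not say how large the value is, or what the optimal times look like, for a general renewal law. We answer both questions when there are many catches.

The model is as follows. At place $i\in\{1,2\}$ the times between catches are copies of $S_i>0$, with distribution function $F_i$, and the weights are copies of $X_i\ge0$. All these variables are independent. After spending time $t$ at place $i$ the angler has caught there $N_i(t)$ fish of total mass $M_i(t)$, and has earned
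\[
Z_i(t)=n\,g_i(M_i(t)/n)-n\,c_i(t/n),
\]
where $g_i$ is the utility and $c_i$ the cost. The ticket expires at time $nt_0$. For each $n$ this is the model of \citet{KS08}. The number of fish is of order $n$, and one fish is worth an amount of order one.

Under assumptions (A1)--(A3) below, Theorem~\ref{main} gives the value with error $o(1)$ and a strategy which loses $o(1)$. Under a further tail condition it identifies the catch after which an exactly optimal angler moves. We need no density, no condition $F_i(nt_0)<1$ and no concavity. On the other hand, we need more smoothness than the earlier theorem, finite variances and nondegeneracy. Our conclusions are asymptotic and do not replace the existence statement for fixed $n$.

Several ideas are borrowed. The deterministic approximation is the marginal value principle of \citet{Ch76}, and giving-up times are familiar in foraging theory \citep{Mc82}. Optimality up to a fraction of the cost of one observation is the asymptotic non-deficiency of \citet{Wo81}. Equation~\eqref{ode} is of the type found by \citet{El67} for stopping a Poisson process, and used for approximation by \citet{KR00} and \citet{FR11}. What is new is the reduction of the fishing problem to such an equation, with an additive error $o(1)$ under second moments only.

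\section{The optimization problem}
A strategy is a pair of durations $(\tau_1,\tau_2)$ with $\tau_1+\tau_2\le nt_0$. Here $\tau_1$ is a stopping time for the catches at the first place. The duration $\tau_2$ is a stopping time for the catches at the second place, and may also depend on the history up to $\tau_1$. The value is
\[
V_n=\sup E[Z_1(\tau_1)+Z_2(\tau_2)].
\]
In this and in the auxiliary problems, a sequence of strategies is \emph{asymptotically optimal} if its expected payoff is within $o(1)$ of the value.

Put $\mu_i=ES_i$, $\rho_i=EX_i/\mu_i$, $\sigma_i^2=\operatorname{Var}(X_i-\rho_iS_i)/\mu_i$ and $\phi_i(t)=g_i(\rho_it)-c_i(t)$. We assume the following.
\begin{itemize}
\item[(A1)] $F_i$ is continuous, $ES_i^2<\infty$ and $0<EX_i^2<\infty$.
\item[(A2)] $g_i$ on $[0,\infty)$ and $c_i$ on $[0,t_0]$ have bounded Lipschitz second derivatives.
\item[(A3)] On $\{s_1,s_2\ge0,\ s_1+s_2\le t_0\}$ the function $\phi_1(s_1)+\phi_2(s_2)$ attains its maximum $v$ at a unique point $(t_1,t_2)$. We have $t_i>0$ and $\kappa_i:=\rho_ig_i'(\rho_it_i)>0$, and one of two cases holds.

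\emph{Case I:} $t_1+t_2<t_0$ and $k_i:=-\phi_i''(t_i)>0$ for $i=1,2$.

\emph{Case II:} $t_1+t_2=t_0$, $\lambda:=\phi_2'(t_2)>0$ and $k_1:=-\phi_1''(t_1)-\phi_2''(t_2)>0$.
\end{itemize}

Until Section~\ref{first} we consider one place satisfying (A1) and (A2), and drop the index $i$. From now on $S_j,X_j$ are the $j$-th waiting time and weight, $T_j=S_1+\dots+S_j$ and $\bar F=1-F$. Let $\G_j$ be generated by the first $j$ pairs and by a $\sigma$-field $\G_0$ independent of all the pairs. At the second place, $\G_0$ carries the history of the first.

By the representation of stopping times of a point process \citep[Appendix~A2]{Br81}, every finite stopping time has the form
\[
\tau=T_{J-1}+a_{J-1},\qquad J=\min\{j\ge1:S_j>a_{j-1}\}=N(\tau)+1,
\]
with $\G_j$-measurable \emph{giving-up times} $a_j\in[0,\infty]$. We call $\tau$ a \emph{rule} and suppress its dependence on $n$. Constants $C$ depend neither on $n$ nor on the rule. Set
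\begin{gather*}
D_t=M(t)-\rho t,\qquad R_t=T_{N(t)+1}-t,\qquad \bar J=N(nt_0)+1,\\
\Lambda=1+\max_{j\le\bar J}\bigl(|T_j-j\mu|+|M(T_j)-jEX|\bigr).
\end{gather*}
Then $0\le R_\tau\le S_J$. The quantities $S_j$, $X_j$ and $|D_t|$ are at most $C\Lambda$ for $j\le\bar J$ and $t\le nt_0$.

\begin{lemma}\label{basic}
Let $\tau\le nt_0$ be rules.
\begin{itemize}
\item[\rm(a)] $\Lambda^2/n$ is uniformly integrable, and $E\max_{j\le\bar J}(S_j+X_j)^2=o(n)$.
\item[\rm(b)] $X_J$ has the law of $X$, and $ED_\tau=\rho(ER_\tau-\mu)$.
\item[\rm(c)] If $\tau/n\to t^*>0$ in probability, then $ED_\tau^2/n\to\sigma^2t^*$.
\item[\rm(d)] For Borel functions $f_1,f_2\ge0$ and every $t$,
\[
E[f_1(S_J);\,|T_{J-1}-t|\le f_2(S_J)]\le C\,E[f_1(S)(1+f_2(S))].
\]
\end{itemize}
\end{lemma}
\begin{proof}
We use standard facts on stopped walks \citep{Gu09}, including $E\bar J^2=O(n^2)$.

(a) Split a centred increment into a bounded centred part and a centred part of variance at most $\delta$. By Burkholder's inequality, the maximum up to $\bar J$ of the absolute sums of the first parts has fourth moment $O(n^2)$. By Doob's inequality and Wald's identity, the corresponding maximum for the second parts has second moment at most $4\delta E\bar J$. This gives uniform integrability. The second expectation is at most $y^2+E\bar J\cdot E[(S+X)^2;S+X>y]$ for every $y$.

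(b) The event $\{J=j\}$ is independent of $X_j$. Now apply Wald's identity to
\[
D_\tau=\sum_{j\le J}(X_j-\rho S_j)-X_J+\rho R_\tau .
\]

(c) Here $J/n\to t^*/\mu$ in probability. By the last formula and Anscombe's theorem, $D_\tau/\sqrt n$ converges in law to $N(0,\sigma^2t^*)$. Use (a).

(d) Bound the left side by the sum over all indices $j$ in place of $J$. The variables $S_j$ and $T_{j-1}$ are independent, and the renewal measure of an interval of length $l$ is at most $C(1+l)$.
\end{proof}

Fix a reference point $s\in[0,t_0]$. Taylor's formula and (b) give
\begin{gather}
EZ(\tau)=E\bigl[n\phi(\tau/n)+\rho g'(\rho s)(R_\tau-\mu)+Q_\tau\bigr],\label{dec}\\
Q_t=[g'(\rho t/n)-g'(\rho s)]D_t+\frac{g''(\bar m_t)}{2n}D_t^2,\qquad
|Q_t|\le \frac Cn\bigl(|t-ns|\Lambda+\Lambda^2\bigr),\label{Q}
\end{gather}
where $\bar m_t$ lies between $\rho t/n$ and $M(t)/n$. In the situation of (c), the second term of $Q_\tau$ has mean $\frac12g''(\rho t^*)\sigma^2t^*+o(1)$, by (a). Since $|Z(t)-n\phi(t/n)|\le C(\Lambda+\Lambda^2/n)$, we also have
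\begin{equation}\label{crude}
|EZ(\tau)-nE\phi(\tau/n)|\le C\sqrt n .
\end{equation}

\section{Construction of the second stopping time}
We solve the problem with one place in two situations, according to whether the deterministic optimum lies before the deadline or at it. The first solution will also give the time of changing place.

\subsection{Optimum before the deadline}\label{int}
Let the deadline be $nb$, where $b\le t_0$. Suppose that $\phi$ has a unique maximizer $t^*$ on $[0,b]$, with $0<t^*<b$, $k=-\phi''(t^*)>0$ and $\kappa=\rho g'(\rho t^*)>0$. By \eqref{dec}, the angler should stop near $nt^*$, at a moment when the next catch is expected to be far away. To quantify this, define
\[
h(a,z)=E[S-a-z;\,S>a],\qquad H(z)=\max_{0\le a\le\infty}h(a,z),
\]
with $h(\infty,z)=0$. Let $a(z)$ be the smallest maximizer, which is a Borel function, and let $p(z)=\bar F(a(z))$. We have
\begin{equation}\label{shift}
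h(a,z')=h(a,z)-(z'-z)\bar F(a).
\end{equation}
So $H\ge0$ is convex, nonincreasing and $1$-Lipschitz. It has subgradient $-p(z)$ at $z$, and $p$ is nonincreasing. For $z\le0$ we have $a(z)=0$ and $H(z)=\mu-z$. As $z\to\infty$, $H(z)\le E(S-z)^+=o(1/z)$. Finally, $H(z)>0$ if and only if
\[
z<e^*:=\sup\{E[S-a\mid S>a]:\bar F(a)>0\}\in[\mu,\infty].
\]

For $\eps>0$ let $z(x)$, $x\in\mathbb R$, be the unique solution of
\begin{equation}\label{ode}
z'(x)=\eps x-H(z(x)),\qquad z(\mu/\eps)=-\eps .
\end{equation}
Put
\[
W(x)=z(x)-\eps x^2/2,\qquad \Psi(\eps)=\lim_{x\to-\infty}W(x).
\]
The limit exists in $(-\infty,\infty]$ because $W'=-H(z)\le0$.

Let $G>0$ solve $H(G)=\sqrt{\eps G}$, and let $w=\sqrt{G/\eps}$. Thus $G=\eps w^2$ and $H(G)=\eps w$. The quantity $GH(G)=\eps^{1/2}G^{3/2}$ is bounded. Hence, as $\eps\to0$, we get $H(G)\to0$, $G\uparrow e^*$ and $GH(G)\to0$. Therefore
\[
G=o(\eps^{-1/3}),\qquad w=o(\eps^{-2/3}).
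\]

\begin{lemma}\label{odelemma}
The function $z$ is decreasing, $W$ is concave, and $W'$ is $\eps$-Lipschitz. For small $\eps$:
\begin{itemize}
\item[\rm(a)] $\eps x\le H(z(x))\le\eps(2w+x^+)$ for all $x$;
\item[\rm(b)] $0\le z(0)\le3G$, and $z(x)\ge z(0)+\eps x^2/2$ for $x\le0$;
\item[\rm(c)] $p(z(x))\ge1/(6w)$ for $x\ge6w$.
\end{itemize}
Moreover, $\Psi(\eps)=o(\eps^{-1/3})$, and $\Psi(\eps)-W(-\delta/\eps)\to0$ for each $\delta>0$.
\end{lemma}
\begin{proof}
Let $q=-z'/\eps=H(z)/\eps-x$ and $\theta(x)=p(z(x))$. The function $q$ is locally Lipschitz. At its points of differentiability the subgradient inequality gives $q'=\theta q-1$. For $x\ge\mu/\eps$ we have $z(x)=\mu-\eps(x+1)$ and $q=\theta=1$. Hence
\[
q(x)=\int_0^\infty\exp\Bigl(-\int_0^y\theta(x+s)\,ds\Bigr)dy>0 .
\]
It follows in turn that $z$ decreases, $\theta$ is nondecreasing and $q$ is nonincreasing. So $-1\le q'\le0$. As $W'=-\eps(x+q)$, the first assertions follow.

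The function $z$ is convex, so $z(2w)\ge\mu-\eps(2w+1)\ge0$ for small $\eps$. If $q(0)>2w$, then $z(0)\ge\eps\int_0^{2w}(2w-x)\,dx=2G$. This gives $\eps q(0)=H(z(0))\le\eps w$, a contradiction. Thus $q(0)\le2w$, and (a) follows from the monotonicity of $q$ and of $x+q$.

Next, $H(z(w))>\eps w$ gives $z(w)<G$, and so $z(0)\le G+2\eps w^2=3G$. Since $W$ is nonincreasing, (b) follows. Part (c) follows from $2w\ge q(0)\ge6w\,e^{-6w\theta(6w)}$.

For $d>0$ we have $W(-d)\le3G+2\eps wd$. If $\eps d^2\to\infty$, then
\[
\Psi(\eps)-W(-d)\le\int_d^\infty H(\eps x^2/2)\,dx=o\bigl(1/(\eps d)\bigr).
\]
Take $d=\eps^{-2/3}$ and then $d=\delta/\eps$.
\end{proof}

Now set
\[
\beta=g''(\rho t^*),\qquad \gamma=\frac{\rho\beta}k,\qquad \eps=\frac{k\mu^2}{\kappa n},\qquad
x_j=\frac{T_j-nt^*-\gamma D_{T_j}}{\mu}.
\]
The observable sequence $x_j$ is a random walk. Its step $\xi$ has mean one and finite variance, and its law does not depend on $n$. Let $\tau^\circ$ be the rule with giving-up times
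\begin{equation}\label{rule}
a_j=a(z(x_j)).
\end{equation}
It is finite because $x_j\to\infty$, and it does not depend on $b$. Put
\begin{equation}\label{An}
A_n=\kappa\Bigl[\Psi\Bigl(\frac{k\mu^2}{\kappa n}\Bigr)-\mu\Bigr]+\frac{\sigma^2t^*}2\Bigl(\beta+\frac{\rho^2\beta^2}k\Bigr).
\end{equation}
For any rule $\tau\le nb$ write $u=\tau-nt^*$ and
\[
L(\tau)=E\sum_{j=0}^{J-1}\bigl[H(z(x_j))-h(a_j,z(x_j))\bigr]\ge0 .
\]
A sequence of rules is \emph{concentrated} if $E|u|^3=o(n^2)$. From the definitions,
\begin{equation}\label{clock}
\max_{j\le J}|x_j-x_0-j|\le C\Lambda,\qquad |u-\mu x_{J-1}|\le C\Lambda .
\end{equation}

We need one estimate of the last gap. For every $\delta>0$ and every sequence of rules,
\begin{equation}\label{gap}
E[S_J^{3/2};\,S_J>\delta u^2/n]=o(\sqrt n).
\end{equation}
Indeed, on this event $|T_{J-1}-nt^*|\le\min(|u|+S_J,\,nt_0)\le C_\delta\sqrt{nS_J}$. By Lemma~\ref{basic}(d), the left side of \eqref{gap} is at most $y^{3/2}+C_\delta\sqrt n\,E[S^2;S>y]$ for every $y\ge1$. Consequently,
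\begin{equation}\label{gap2}
ES_J^{3/2}\le(\delta/n)^{3/2}E|u|^3+o(\sqrt n).
\end{equation}

\begin{lemma}\label{expansion}
For concentrated rules, $EZ(\tau)=n\phi(t^*)+A_n-\kappa L(\tau)+o(1)$.
\end{lemma}
\begin{proof}
By \eqref{gap2} and Lemma~\ref{basic}, $S_J+X_J$ is $o(n^{1/3})$ in $L^{3/2}$ and $o(n^{1/2})$ in $L^2$. H\"older's inequality gives
\begin{equation}\label{holder}
E[(w+|u|+\Lambda)(S_J+X_J)]=o(n).
\end{equation}
Expand \eqref{dec} with $s=t^*$. The Taylor errors in $\phi$ and $g'$ are at most $C(|u|^3+u^2\Lambda)/n^2$. Their mean tends to zero, since $Eu^2\Lambda\le(E|u|^3\,E|u|\Lambda^2)^{1/2}=o(n^2)$. Thus
\[
EZ(\tau)=n\phi(t^*)+E\Bigl[\kappa(R_\tau-\mu)-\frac{ku^2}{2n}+\frac{\rho\beta uD_\tau}n\Bigr]+\frac{\beta\sigma^2t^*}2+o(1).
\]
Complete the square in $u$, and note that $u-\gamma D_\tau=\mu x_{J-1}+(1+\gamma\rho)a_{J-1}$ with $a_{J-1}\le S_J$. Lemma~\ref{basic}(c) and \eqref{holder} yield
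\begin{equation}\label{square}
EZ(\tau)=n\phi(t^*)+A_n+\kappa\bigl(E[R_\tau-\eps x_{J-1}^2/2]-\Psi(\eps)\bigr)+o(1).
\end{equation}

Let $\omega(x)=E[W(x)+\xi W'(x)-W(x+\xi)]$. By Lemma~\ref{odelemma}, $0\le\omega\le\eps E\xi^2/2$. Conditioning on $\G_j$ on the event $\{J>j\}$ and summing, we get
\begin{align*}
E[R_\tau-z(x_{J-1})]&=E\sum_{j<J}h(a_j,z(x_j)),\\
EW(x_J)&=W(x_0)-E\sum_{j<J}[H(z(x_j))+\omega(x_j)].
\end{align*}
The sums converge absolutely, because $z$ grows at most quadratically, $W'$ at most linearly, and $\bar J,\Lambda\in L^2$. Hence
\[
E[R_\tau-\eps x_{J-1}^2/2]=W(x_0)-L(\tau)+E[W(x_{J-1})-W(x_J)]-E\sum_{j<J}\omega(x_j).
\]
Here $W(x_0)=\Psi(\eps)+o(1)$ by Lemma~\ref{odelemma}. The third term tends to zero by Lemma~\ref{odelemma}(a), \eqref{clock} and \eqref{holder}.

For the last term fix $\delta>0$. On $(-\infty,-\delta n]$ we have $|W'|\le H(\eps\delta^2n^2/2)=o(1/n)$. So, uniformly in $x\le-2\delta n$,
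\[
\omega(x)\le o(1/n)E|\xi|+\eps E[\xi^2;\xi>\delta n]=o(1/n).
\]
As $EJ=O(n)$, the indices with $x_j\le-2\delta n$ contribute $o(1)$. By \eqref{clock} there are at most $2\delta n+C(|u|+\Lambda)$ other indices $j<J$, and they contribute at most $C\delta+o(1)$. Let $\delta\to0$ and substitute in \eqref{square}.
\end{proof}

\begin{lemma}\label{attain}
The rules $\tau=\tau^\circ\wedge nb$ are concentrated, and $L(\tau)\to0$.
\end{lemma}
\begin{proof}
On $\{J>j\}$ the giving-up time is $a_j=a(z(x_j))\wedge(nb-T_j)$. Note that $E(\Lambda\wedge n)^3=o(n^2)$ by Lemma~\ref{basic}(a).

Let $\Gamma$ count the indices $j<J$ with $x_j\ge6w$. Lemma~\ref{odelemma}(c) gives $P(\Gamma>l)\le(1-1/(6w))^l$, so $E\Gamma^3\le Cw^3$. By \eqref{clock} and $|u|\le nb$, we have $u^+\le C(w+\Gamma+\Lambda\wedge n)$. Hence $E(u^+)^3=o(n^2)$.

On the $\G_j$-measurable event $\{J>j,\ T_j+a_j<nt^*\}$ the deadline is not active, so $h(a_j,z(x_j))\ge0$. By Jensen's inequality, $h(a,z)\ge0$ implies
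\[
E[(S-a)^{3/2};S>a]\ge(z^+)^{3/2}\bar F(a).
\]
Summing over $j$ gives $E[(z(x_{J-1})^+)^{3/2};u<0]\le ES_J^{3/2}$. Lemma~\ref{odelemma}(b), \eqref{clock} and \eqref{gap2} now show that
\[
E(u^-)^3\le Cn^{3/2}ES_J^{3/2}+o(n^2)\le C\delta^{3/2}E|u|^3+o(n^2).
\]
A small $\delta$ proves concentration. In particular $P(\tau=nb)=o(1/n)$.

A term of $L(\tau)$ can be nonzero only if $a_j=nb-T_j<a(z(x_j))$. Since $h(a,z)=\int_a^\infty\bar F-z\bar F(a)$, such a term is at most $z(x_j)^+\bar F(a_j)$. Using $z(x)\le\Psi(\eps)+\eps x^2/2$, we obtain
\[
L(\tau)\le E[z(x_{J-1})^+;\tau=nb]\le C\,E[n+\Lambda^2/n;\,\tau=nb]\to0.\qedhere
\]
\end{proof}

The last part of the next theorem uses the tail condition
\begin{equation}\label{T}
p(z)>0\ \text{ for all }z,\qquad \lim_{z\to\infty}p(z+1)/p(z)=1.\tag{T}
\end{equation}

\begin{theorem}\label{interior}
Under the assumptions of this subsection:
\begin{itemize}
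\item[\rm(i)] $\sup_{\tau\le nb}EZ(\tau)=n\phi(t^*)+A_n+o(1)$;
\item[\rm(ii)] a sequence of rules is asymptotically optimal if and only if it is concentrated and $L(\tau)\to0$; in particular, $\tau^\circ\wedge nb$ is asymptotically optimal;
\item[\rm(iii)] under \eqref{T}, asymptotically optimal rules satisfy $P(N(\tau)=N(\tau^\circ))\to1$.
\end{itemize}
\end{theorem}
\begin{proof}
For $m>0$ let
\begin{equation}\label{psi}
\psi(x)=\frac{kx^2}{2(1+m|x|)}.
\end{equation}
This function is even and convex, $\psi''$ is Lipschitz, and $\psi''(0)=k$. Also $\psi(x)\ge\eta x^2$ on $[-b,b]$ for some $\eta>0$. For large $m$ we have $\phi(t)\le\phi(t^*)-\psi(t-t^*)$ on $[0,b]$. In a fixed neighbourhood of $t^*$ this follows from Taylor's formula. Elsewhere it holds because $\psi\to0$ uniformly on $[-b,b]$ as $m\to\infty$.

Lower the cost so that $\phi$ equals this majorant. This does not change $\phi(t^*)$, $A_n$ or $L$. We claim that asymptotically optimal rules for the modified problem are concentrated.

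By \eqref{crude}, such rules have $u/n\to0$ in probability. Hence $E|u|\Lambda^2=o(n^2)$. For $x>0$ compare $\tau$ with the rule equal to $nt^*$ on $\{u<-x\}$, to $nt^*+x$ on $\{u>x\}$, and to $\tau$ otherwise. We use \eqref{dec}, \eqref{Q}, $R\ge0$, and $\psi(x/n)\le(x/|u|)\psi(u/n)$ for $x<|u|$. Uniformly in $x$, they give
\[
\frac\eta nE\Bigl[\Bigl(1-\frac x{|u|}\Bigr)u^2;\,|u|>x\Bigr]
\le E\Bigl[\kappa S_J+\frac Cn(|u|\Lambda+\Lambda^2);\,|u|>x\Bigr]+o(1).
\]
Integration over $0<x<nb$ yields
\[
\frac\eta2E|u|^3\le\kappa nE|u|S_J+CEu^2\Lambda+o(n^2).
\]
Now $u^2\Lambda\le\delta|u|^3+|u|\Lambda^2/\delta$ and
\[
n|u|S_J\le\delta|u|^3+\delta^{-1/2}(nS_J)^{3/2}\Ind_{\{S_J>\delta u^2/n\}}.
\]
Taking $\delta$ small and using \eqref{gap} proves the claim.

By Lemma~\ref{expansion}, the modified value is at most $n\phi(t^*)+A_n+o(1)$. By Lemmas~\ref{expansion} and~\ref{attain}, the original value is at least $n\phi(t^*)+A_n+o(1)$. This proves (i). Rules which are asymptotically optimal for the original problem are therefore so for the modified one, and hence are concentrated. Lemma~\ref{expansion} then gives (ii).

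For (iii), write $\Delta=H(z)-h(a,z)$. Formula \eqref{shift} with $z'=z\pm1$ gives
\[
p(z+1)-\Delta\le\bar F(a)\le p(z-1)+\Delta .
\]
By \eqref{T}, for each $\delta>0$ there is $z_\delta$ such that $|\bar F(a)-p(z)|\le\Delta+\delta p(z)$ for $z\ge z_\delta$. Let $J^\circ=N(\tau^\circ)+1$. On $\{J\wedge J^\circ>j\}$, the conditional probability that exactly one of $J,J^\circ$ equals $j+1$ is $|\bar F(a_j)-p(z(x_j))|$. Since $E\sum_{j<J^\circ}p(z(x_j))=1$,
\[
P(J\ne J^\circ)\le L(\tau)+\delta+P\Bigl(\min_{j<J}z(x_j)<z_\delta\Bigr).
\]
Positivity of $p$ implies $H(z_\delta)>0$. By Lemma~\ref{odelemma}(a) and \eqref{clock}, the last event forces $C(w+|u|+\Lambda)/n\ge H(z_\delta)$. Its probability therefore tends to zero.
\end{proof}

\subsection{Optimum at the deadline}
Suppose now that $0<t^*<t_0$, that $\phi(t)<\phi(t^*)$ for $t<t^*$, and that $\lambda=\phi'(t^*)>0$. Define $\kappa>0$ and $\beta$ as before, and put $\ell=\lambda/\kappa$. The deadline will be close to $nt^*$. Consider the following equation, which does not involve $n$:
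\begin{equation}\label{theta}
\Theta(y)=\max_{0\le a\le y}\Bigl\{h(a,\ell(y-a))+\int_0^a\Theta(y-s)\,dF(s)\Bigr\},\qquad y\ge0 .
\end{equation}

\begin{lemma}\label{layer}
Equation \eqref{theta} has a unique continuous solution, and this solution has a finite limit $\Theta_\infty$ at infinity. Let $r(y)$ be the smallest maximizer in \eqref{theta}, and let $\check\tau(y)$ be the rule with $a_j=r(y-T_j)$. Then $\check\tau(y)$ maximizes $E[R_\tau-\ell(y-\tau)]$ over $\tau\le y$, and the maximum is $\Theta(y)\ge0$.
\end{lemma}
\begin{proof}
On each space $C[0,y_0]$ with the norm $\sup e^{-y}|\Theta(y)|$, the right side of \eqref{theta} is a contraction with constant $Ee^{-S}<1$. For a rule $\tau\le y$ we may take $a_j\le y-T_j$ on $\{J>j\}$. Then
\[
\Theta(y-T_j)\Ind_{\{J>j\}}+(R_\tau-\ell(y-\tau))\Ind_{\{J\le j\}}
\]
is a supermartingale dominated by an integrable variable, and it is a martingale for $\check\tau(y)$. This proves optimality. The rule $\tau=y$ shows that $\Theta\ge0$.

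Let $f(y)=\Theta(y)-\int_0^y\Theta(y-s)\,dF(s)$. This function is continuous, and
\[
0\le h(y,0)\le f(y)\le\max_{a\le y}h(a,\ell(y-a))\le E\bigl(S-(\ell\wedge1)y\bigr)^+ .
\]
The majorant is monotone, and it is integrable because $ES^2<\infty$. So $f$ is directly Riemann integrable. The key renewal theorem gives $\Theta(y)\to\mu^{-1}\int_0^\infty f$.
\end{proof}

\begin{theorem}\label{boundary}
Let $Y_n(b)=\sup_{\tau\le nb}EZ(\tau)$ and $\check Y_n(b)=EZ(\check\tau(nb))$. Under the assumptions of this subsection:
\begin{itemize}
\item[\rm(i)] $|\check Y_n-n\phi|\le C$ on $[0,t_0]$, and $|Y_n-n\phi|\le C$ on a neighbourhood $I$ of $t^*$;
\item[\rm(ii)] if $b_n\to t^*$, then $Y_n(b_n)-n\phi(b_n)$ and $\check Y_n(b_n)-n\phi(b_n)$ both tend to
\begin{equation}\label{B}
B=\kappa(\Theta_\infty-\mu)+\beta\sigma^2t^*/2 .
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
Use \eqref{dec} with $s=b$, and write $d=nb-\tau$. Let $\delta>0$. Since $d\le nt_0$ and $|T_{J-1}-nb|\le d+S_J$, formula \eqref{Q} and Lemma~\ref{basic}(d) give
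\begin{equation}\label{bd}
|Q_\tau|\le\delta d+C_\delta\Lambda^2/n,\qquad
E[S_J;\,S_J>y\vee\delta d]\le C_\delta E[S+S^2;S>y].
\end{equation}
In particular $ER_\tau\le\delta Ed+C_\delta$. For $\check\tau(nb)$ we have $\ell Ed\le ER_\tau$, so both means are bounded. This proves the first bound in (i).

Choose $I$ and $\lambda_0>0$ such that $g'(\rho b)>0$ and $\phi(b)-\phi(t)\ge\lambda_0(b-t)$ for $b\in I$ and $t\le b$. For these $b$ and every rule $\tau\le nb$, \eqref{bd} gives
\[
EZ(\tau)\le n\phi(b)-\lambda_0Ed/2+C .
\]
This proves the second bound. It also shows that $Ed$ and $ER_\tau$ are bounded for $1/n$-optimal rules.

Let $b=b_n$, and let $\tau$ be either such a rule or $\check\tau(nb)$. The event $U=\{d>\sqrt n\}$ has probability $o(1)$. Waiting until $nb$ on $U$ improves the respective criterion by at most $1/n$. In both cases this gives
\[
E[d;U]\le CE[S_J+|Q_\tau|+|Q_{nb}|;U]+C/n\le C\delta E[d;U]+o(1),
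\]
where we used \eqref{bd} with $y=\delta\sqrt n$ and Lemma~\ref{basic}(a). Hence $E[d;U]\to0$, and so $Ed^2=o(n)$ and $Ed\Lambda=o(n)$. Now \eqref{dec} becomes
\[
EZ(\tau)=n\phi(b_n)+\kappa\bigl(E[R_\tau-\ell d]-\mu\bigr)+\beta\sigma^2t^*/2+o(1).
\]
Lemma~\ref{layer} completes the proof.
\end{proof}

\section{Construction of the first stopping time}\label{first}
We return to two places. Let $\tau_i^\circ$ and $A_{i,n}$ be given by \eqref{rule} and \eqref{An} for place $i$, with $t^*=t_i$ and $k=k_i$. In Case~II they are needed only for $i=1$. In that case $\check\tau$ and $B$ refer to the second place, with $t^*=t_2$. Define the strategy
\[
\begin{array}{ll}
\hat\tau_i=\tau_i^\circ\wedge nb_i,\quad b_i=t_i+(t_0-t_1-t_2)/2,&\text{in Case I},\\[2pt]
\hat\tau_1=\tau_1^\circ\wedge nt_0,\quad\hat\tau_2=\check\tau(nt_0-\hat\tau_1),&\text{in Case II}.
\end{array}
\]

\begin{theorem}\label{main}
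Assume {\rm(A1)--(A3)} and let $n\to\infty$.
\begin{itemize}
\item[\rm(i)] The value of the double stopping problem is
\[
V_n=\begin{cases}nv+A_{1,n}+A_{2,n}+o(1)&\text{in Case I},\\ nv+A_{1,n}+B+o(1)&\text{in Case II}.\end{cases}
\]
In particular $V_n-nv=o(n^{1/3})$.
\item[\rm(ii)] The strategy $(\hat\tau_1,\hat\tau_2)$ is asymptotically optimal.
\item[\rm(iii)] Let $(\tau_1,\tau_2)$ be asymptotically optimal, for instance exactly optimal. Then $E|\tau_1-nt_1|^3=o(n^2)$. If $F_1$ satisfies \eqref{T}, then
\[
P\bigl(N_1(\tau_1)=N_1(\hat\tau_1)\bigr)\to1 .
\]
In Case I the same statements hold for the second place.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\psi_i$ be the function \eqref{psi} with $k=k_i$.

\emph{Case I.} By (A3), $t_i$ is the unique maximizer of $\phi_i$ on $[0,b_i]$. By Theorem~\ref{interior}, the expected payoff of $(\hat\tau_1,\hat\tau_2)$ has the expansion in (i). The argument following \eqref{psi} shows that, for large $m$,
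\[
\phi_1(s_1)+\phi_2(s_2)\le v-\psi_1(s_1-t_1)-\psi_2(s_2-t_2)
\]
on the triangle in (A3). Change the costs so that $\phi_i(s)$ becomes $\phi_i(t_i)-\psi_i(s-t_i)$. The payoff of any strategy can only increase. Each $\tau_i$ is a rule bounded by $nt_0$, so Theorem~\ref{interior} with $b=t_0$ gives the matching upper bound. It also follows that both components of an asymptotically optimal strategy are asymptotically optimal for the modified problems.

\emph{Case II.} By (A3), Theorem~\ref{boundary} applies to the second place. The function $\phi_1(s)+\phi_2(t_0-s)$ has the unique maximizer $t_1$, with second derivative $-k_1$ there. Put $\check\pi_n(s)=\check Y_n(t_0-s)-n\phi_2(t_0-s)$. The expected payoff of $(\hat\tau_1,\hat\tau_2)$ is
\[
E[Z_1(\hat\tau_1)+n\phi_2(t_0-\hat\tau_1/n)]+E\check\pi_n(\hat\tau_1/n).
\]
Apply Theorem~\ref{interior} with the cost $c_1(s)-\phi_2(t_0-s)$. The first term is $nv+A_{1,n}+o(1)$, and $\hat\tau_1/n\to t_1$ in probability. By Theorem~\ref{boundary}, the functions $\check\pi_n$ are uniformly bounded, and $\check\pi_n(s_n)\to B$ whenever $s_n\to t_1$. So the second term tends to $B$.

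For the upper bound let $\chi(s)=v-\phi_1(s)-\psi_1(s-t_1)$. For large $m$ we have $\chi(s)\ge\phi_2(t_0-s)$ on $[0,t_0]$. By the uniqueness in (A3), we may also arrange that, for some $\eta>0$,
\[
\chi(s)\ge\eta+\max_{t\le t_0-s}\phi_2(t)\qquad\text{whenever }t_0-s\notin I .
\]
Let $\pi_n(s)=Y_n(t_0-s)-n\phi_2(t_0-s)$ if $t_0-s\in I$, and $\pi_n(s)=0$ otherwise. By \eqref{crude}, for large $n$ we have $Y_n(t_0-s)\le n\chi(s)+\pi_n(s)$ for all $s$. Conditioning on the history of the first place gives, for every strategy,
\[
E[Z_1(\tau_1)+Z_2(\tau_2)]\le E[Z_1(\tau_1)+n\chi(\tau_1/n)]+E\pi_n(\tau_1/n).
\]
The functions $\pi_n$ are uniformly bounded. For asymptotically optimal strategies, \eqref{crude} therefore forces $\tau_1/n\to t_1$ in probability, and the last term tends to $B$. The preceding term is at most $nv+A_{1,n}+o(1)$, by Theorem~\ref{interior} with the cost $c_1-\chi$. This is the matching upper bound. Again it follows that $\tau_1$ is asymptotically optimal for the modified problem.

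We have proved (ii) and the expansions in (i). The bound $o(n^{1/3})$ comes from Lemma~\ref{odelemma}. The changes of cost do not alter $\tau_i^\circ$. So (iii) follows from Theorem~\ref{interior}(ii) and (iii), applied to both $\tau_i$ and $\hat\tau_i$.
\end{proof}

It remains to describe the growth of $\Psi$. Recall that $H(G)=\sqrt{\eps G}$.

\begin{proposition}\label{growth}
Let $F$ satisfy {\rm(A1)} and let $\eps\to0$.
\begin{itemize}
\item[\rm(a)] If $H(cy)/H(y)\to0$ as $y\uparrow e^*$ for every $c>1$, then $\Psi(\eps)\sim G$.
\item[\rm(b)] If $H$ is regularly varying with index $1-\alpha$, where $\alpha>2$, then $\Psi(\eps)\sim C_\alpha G$. Here $C_\alpha=\lim_{s\to-\infty}(\zeta(s)-s^2/2)\in(0,\infty)$, and $\zeta$ is the unique positive solution on $\mathbb R$ of
\[
\zeta'=s-\zeta^{1-\alpha},\qquad\zeta(+\infty)=0 .
\]
\item[\rm(c)] In all cases $\Psi(\eps)\to e^*$.
\end{itemize}
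\end{proposition}
\begin{proof}
Put $\zeta_\eps(s)=z(ws)/G$ and $H_\eps(y)=H(Gy)/H(G)$. Then
\[
\zeta_\eps'=s-H_\eps(\zeta_\eps),\qquad
\Psi(\eps)/G=\zeta_\eps(0)+\int_{-\infty}^0H_\eps(\zeta_\eps(s))\,ds .
\]
Lemma~\ref{odelemma} gives
\begin{equation}\label{scaled}
s\le H_\eps(\zeta_\eps(s))\le2+s^+,\qquad 0\le\zeta_\eps(0)\le3,
\end{equation}
and $\zeta_\eps(s)\ge\zeta_\eps(0)+s^2/2$ for $s\le0$. So the functions $\zeta_\eps$ are uniformly bounded and uniformly Lipschitz on compact sets. In (a) and (b), for small $\eps$ we have $H(2y)\le H(y)/2$ for all $y\ge G$. Hence $H_\eps(y)\le2/y$ for $y\ge1$, and the integrand is at most $\min(2,4/s^2)$.

In (a), $H_\eps(y)$ tends to $0$ for $y>1$ and to $\infty$ for $y<1$. By \eqref{scaled}, $\zeta_\eps(s)\to1$ for $s>0$, and hence also for $s=0$. The integral tends to zero by dominated convergence.

In (b), $H_\eps(y)\to y^{1-\alpha}$ locally uniformly on $(0,\infty)$. By \eqref{scaled}, every subsequential limit $\zeta$ is positive, solves the stated equation and satisfies $\zeta^{1-\alpha}\ge s$. Thus $\zeta(+\infty)=0$. The distance between two positive solutions is nondecreasing, so this solution is unique. Dominated convergence gives (b).

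If $e^*<\infty$, then (a) applies and gives (c). If $e^*=\infty$, then $H(z(0))\le2H(G)\to0$, so $\Psi(\eps)\ge z(0)\to\infty$.
\end{proof}

Thus, under (A1)--(A3), $V_n-nv$ is bounded if and only if the mean residual waiting time is bounded at the first place and, in Case~I, also at the second. It then converges.

\begin{example}
Let $\bar F_1(a)\sim Ka^{-\alpha}$ with $\alpha>2$. The mean residual time is at most $C(1+a)$. So there is $\eta>0$ such that $h(a,z)\le0$ for $a\le\eta z$ and large $z$. Uniformly in $s\ge\eta$,
\[
z^{\alpha-1}h(sz,z)\to K\Bigl(\frac{s^{1-\alpha}}{\alpha-1}-s^{-\alpha}\Bigr),
\]
and the limit has its unique maximum at $s=\alpha$. Therefore $a(z)\sim\alpha z$ and $H(z)\sim K\alpha^{-\alpha}z^{1-\alpha}/(\alpha-1)$. By the monotone density theorem $p$ is regularly varying, so \eqref{T} holds. Moreover,
\[
A_{1,n}\sim\kappa_1C_\alpha\left(\frac{K^2\kappa_1\,n}{(\alpha-1)^2\alpha^{2\alpha}k_1\mu_1^2}\right)^{1/(2\alpha-1)}.
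\]
Letting $\alpha\downarrow2$ shows that the exponent $1/3$ in Theorem~\ref{main} cannot be lowered.
\end{example}

\begin{example}
Let $\bar F_1(a)=\exp(-a^\alpha)$ with $0<\alpha<1$. Differentiating $h$ gives $a(z)=(\alpha z)^{1/(1-\alpha)}$ for $z>0$, and $H(z)=\int_z^\infty p$. By Proposition~\ref{growth}(a),
\[
A_{1,n}\sim\frac{\kappa_1}\alpha\Bigl(\frac{\log n}2\Bigr)^{(1-\alpha)/\alpha}.
\]
Condition \eqref{T} holds for $\alpha<1/2$.
\end{example}

\begin{example}
For exponential waiting times, $H(z)=(\mu-z)^+$, $\Psi(\eps)=\mu-\eps/2$ and $\Theta\equiv\mu$. Only the variance terms remain in the limit of $V_n-nv$. The rule $\tau^\circ$ stops at the first $T_j$ with $x_j\ge-1$.

In Case~II the time of changing place depends on the second place through $t_1$ and $k_1$. The first-stage rule in the Example of \citet{KS08} has no such dependence, so it needs an additional hypothesis. To see this, take two identical places with $g_i(x)=1-e^{-x}$ and $c_i=0$. That rule never moves before the ticket expires. By Theorem~\ref{main}(iii), optimal strategies have $\tau_1/n\to t_0/2$ in probability.
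\end{example}

\section{Conclusions}
Under (A1)--(A3), the double stopping problem with many catches is solved up to $o(1)$ by the scalar equations \eqref{ode} and \eqref{theta}. The value consists of the deterministic optimum, a variance correction, and a gain from leaving during a long wait. The last part can be unbounded even when all moments are finite. Infinite variances, degenerate optima and optima which skip one of the places are not covered here.

\end{document}
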